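# WORST-CASE CONVERGENCE RATES OF PENALIZED LIKELIHOOD ESTIMATORS WITH EQUIVALENT PENALTIES

Claude

*Autonomous unpublished manuscript*

Penalized likelihood estimators of a log-density, a log-hazard and a logit are studied on the unit interval and the torus, for an arbitrary quadratic penalty equivalent to a Sobolev penalty. For bounded targets and effective dimension $o(n/\log n)$, the error in Sobolev norms is bounded by the usual bias and variance terms and one further, nonlinear term. When the regularization parameter is a power of $n$, this term is either absorbed by the usual ones or attained by a fixed penalty arbitrarily close to the spline penalty. For log-densities we also find the best rate that deterministic tuning can guarantee. With some penalties arbitrarily close to the cubic spline penalty, and a target of smoothness $2/9$, no such tuning is consistent in $L_2$.

*Key words and phrases.* Equivalent norms, linearization, lower bounds, rates of convergence.

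## 1. Introduction

A penalized likelihood estimator $\theta_{n\lambda}$ minimizes

$$l_{n\lambda}(\theta)=l_n(\theta)+\tfrac12\lambda J(\theta),$$

where $l_n$ is a negative log-likelihood and $J$ is a quadratic form. Cox and O'Sullivan (1990) showed that its error can be bounded as though the problem were linear. Suppose the penalty has order $m$, the domain has dimension $d$ and the target $\theta_0$ has $s$ derivatives. Put

$$h=\lambda^{1/(2m)},\qquad N=h^{-d},\qquad V=N/n .$$

Their bound on the integrated squared error is $O_p(h^{2s}+V)$. It is proved for $d=1$, $s>3/2$ and effective dimension $N$ somewhat smaller than $n^{1/4}$.

Their argument sees the penalty only through a scale of norms and the growth rate of its eigenvalues, so it applies equally to any equivalent penalty. For least squares this information suffices for all bounded targets, however small $s$ is, and for $N$ almost as large as $n$ [Fischer and Steinwart (2020)]. We determine how far it suffices for likelihoods, and what the worst-case error is beyond that point.

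### 1.1. Examples and results

Let $\Omega$ be either $[0,1]$, with $d=1$, or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $m>d/2$ be an integer and $\Theta=W_2^m(\Omega)$. We write $\|\cdot\|_b$ for the norm of $W_2^{mb}$ and $|\cdot|_q$ for that of $L_q$. The spline penalty is $J_0(\theta)=\int|D^m\theta|^2$, where $D^m\theta$ is the full array of $m$th derivatives. The examples are those of Cox and O'Sullivan, with independent and identically distributed observations.

**EXAMPLE 1.** *Log-density* [Silverman (1982)]. The $X_i$ have density $e^{\theta_0}$, and $l_n(\theta)=\int e^\theta-n^{-1}\sum\theta(X_i)$.

**EXAMPLE 2.** *Log-hazard* ($d=1$). Failure times with hazard $e^{\theta_0}$ are independently censored, giving follow-up times $X_i\le1$ and failure indicators $\delta_i$. Let $S(x)=P(X_i\ge x)$, assume $S(1)>0$, and let $S_n$ be the empirical version of $S$. Then $l_n(\theta)=\int e^\theta S_n-n^{-1}\sum\delta_i\theta(X_i)$.

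**EXAMPLE 3.** *Logistic regression.* The $X_i$ have distribution $F$, with density bounded away from zero and infinity, and $Y_i$ is Bernoulli with logit $\theta_0(X_i)$. Here $l_n(\theta)=n^{-1}\sum\{\log(1+e^{\theta(X_i)})-Y_i\theta(X_i)\}$.

Unless stated otherwise, $\lambda=\lambda_n\in(0,1]$ is a deterministic sequence. The letters $c,C$ denote positive constants independent of $n$ and $\lambda$, and "whp" means with probability tending to one. In lower bounds the error counts as infinite if there is no minimizer.

**ASSUMPTION A.1.** $J$ is a quadratic form on $\Theta$ with $cJ_0(\theta)\le J(\theta)\le C\|\theta\|_1^2$.

**ASSUMPTION A.2** (*smoothness $s$, where $0<s\le m$*). The target $\theta_0$ is bounded, and for every $h\in(0,1]$ there is $\theta^h\in\Theta$ with

$$|\theta^h|_\infty\le C,\qquad |\theta^h-\theta_0|_2+h^m\|\theta^h\|_1\le Ch^s .$$

**ASSUMPTION A.3.** $\lambda\to0$ and $V\log n\to0$.

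Kernel smoothing shows that A.2 holds for bounded members of $W_2^s$ and for Hölder functions of order $s$. Put

$$\kappa=\frac{2m}{2m+d}.$$

**THEOREM 1.1** (Upper bound). *Assume A.1–A.3 and let $B=h^{2s}+V^2$. In each example a unique minimizer exists whp, $|\theta_{n\lambda}|_\infty=O_p((1+NB)^\kappa)$, and for $0\le b<s/m$,*

$$\|\theta_{n\lambda}-\theta_0\|_b^2=O_p\Big(\lambda^{-b}\big\{V+B(1+NB)^{\kappa(1-b)}\big\}\Big).\tag{1.1}$$

The main result is that the factor involving $NB$ cannot be reduced.

**THEOREM 1.2** (Lower bound). *Let $0<t<d/2$ and $0<\eta<1$. There is a quadratic form $J$ with*

$$(1-\eta)J_0\le J\le(1+\eta)J_0,\tag{1.2}$$

*and in each example there are two models for which the statements below hold. In the rough model $\theta_0$ is continuous and has smoothness $t$. In the flat model $\theta_0$ is constant. Neither $J$ nor the models depend on $n$ or $\lambda$.*

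(i) *Assume A.3, and in the flat model assume also $V\ge h^t$. Then whp $|\theta_{n\lambda}|_\infty\ge c(Nh^{2t})^\kappa$ and, for each fixed $0\le b<1$,*

$$\|\theta_{n\lambda}-\theta_0\|_b^2\ge c\lambda^{-b}\big\{V+(h^{2t}+V^2)(Nh^{2t})^{\kappa(1-b)}\big\}.\tag{1.3}$$

(ii) *In the rough model of Example 1, for every sequence $\lambda_n\in(0,1]$,*

$$\min\big\{1,\;V+(h^{2t}+V^2)(Nh^{2t})^{\kappa}\big\}\Big/\,|\theta_{n\lambda}-\theta_0|_2^2=O_p(1).\tag{1.4}$$

Suppose $N=n^\nu$ with $0<\nu<1$. If $NB$ is bounded, (1.1) is the classical bound $\lambda^{-b}(h^{2s}+V)$. Otherwise $B\asymp h^{2t}$ for some $t<d/2$, where either $t=s$ or $V=h^t$. Then (1.3) matches (1.1) up to a constant, in every one of the norms.

**COROLLARY 1.1.** (i) *In any of the examples, let $d/2\le s\le m$ and $N=n^\nu$ with $0<\nu<1$. Each property below holds for all penalties satisfying A.1 and all models satisfying A.2 if and only if $\nu$ is in the stated range.*

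| Property | Range | Cubic case ($m=2$, $d=1$) |
|---|---|---|
| The sup norm of $\theta_{n\lambda}$ is $O_p(1)$ | $\nu\le 2/3$ | $\nu\le2/3$ |
| The integrated squared error is $O_p(h^{2s}+V)$ | $\nu\le(6m+d)/(8m+d)$ | $\nu\le13/17$ |
| $\theta_{n\lambda}$ is consistent in $L_2$ | $\nu<(4m+d)/(5m+d)$ | $\nu<9/11$ |

(ii) *In Example 1, let $0<s<d/2$ and $s_*=s-\kappa(d/2-s)$. If $s>md/(4m+d)$, the best rate for the integrated squared error that deterministic tuning can guarantee under A.1 and A.2 is*

$$n^{-2s_*/(d+\max(s,\,2s_*))}.$$

*If $s\le md/(4m+d)$, there are a penalty satisfying (1.2) and a target of smoothness $s$ for which no deterministic sequence $\lambda_n$ gives $L_2$ consistency.*

The rate in (ii) is slower by a power of $n$ than the usual $n^{-2s/(2s+d)}$. The classical bound also fails for every $s<d/2$ if only the eigenvalues of the penalty are perturbed.

**THEOREM 1.3.** *Let $\Omega=\mathbb T^d$, $0<s<d/2$ and $0<\eta<1$. There is a translation invariant $J$ satisfying (1.2), and in each example a target of smoothness $s$, such that whp*

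$$|\theta_{n\lambda}-\theta_0|_2^2\ge c\,(h^{2s})^{4m/(4m+d-2s)}\qquad\text{for all }\lambda\in[n^{-2m/d},1].$$

These lower bounds assert nothing about $J_0$ itself. They show that a better theorem for $J_0$ must use more than its equivalence class.

### 1.2. Informal description and earlier work

The likelihood loss is quadratic near the truth, but grows only linearly as $\theta\to-\infty$. A well of depth $A\ge1$ and width $hA^{1/(2m)}$ therefore costs about $h^dA^{1+d/(2m)}$, both in fit and in penalty. A budget $B$ pays for the depth $A=(NB)^\kappa$, and the well then has squared $L_2$ norm $AB$.

Our penalty couples an oscillation spread over $\Omega$ with a function concentrated near one point, so that a diffuse error digs such a well. The first order random error has no fixed direction and does not enter $B$. Its square, however, has a mean of order $V$. A second coupling makes this mean oscillate, which accounts for the term $V^2$ in $B$.

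Earlier analyses keep the estimator where the loss is quadratic. Gu and Qiu (1993) assume that the curvature is comparable on a set containing the estimator. Shang and Cheng (2013) require $N^2/n\to0$. The conditions of Huang and Su (2021), for univariate splines with knot spacing $h$, amount to $s>1/2$ and $N^2/n\to0$. For general kernels, Marteau-Ferey, Ostrovskii, Bach and Rudi (2019) take the target in the parameter space. Kalogridis (2026), who treats regression M-estimators, needs $s>d/2$ in the Sobolev case.

The closest counterexamples are due to Hou and Li (2026). They show that an equivalent kernel can spoil the *pointwise population bias* of least squares. They do this either by coupling a diffuse direction with point evaluation or by perturbing the Fourier eigenvalues, and we use versions of both devices. In their linear problem the Sobolev rates are unaffected, whereas here those rates change. The role of a second order bias at dimension $n^{2/3}$ goes back to work on robust regression by Huber (1973); see also Portnoy (1985).

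## 2. Theoretical framework

Assumptions A.1–A.3 hold in Sections 2 and 3.

### 2.1. A common form for the examples

Each criterion can be written as

$$l_n(\theta)=\int\{\Lambda(\theta)-\Lambda'(\theta_0)\theta\}\,dA_n-M_n(\theta).\tag{2.1}$$

Here $\Lambda(x)=e^x$ in Examples 1 and 2, and $\Lambda(x)=\log(1+e^x)$ in Example 3. In the order of the examples, $dA_n$ is $dx$, $S_n\,dx$ and $dF_n$, where $F_n$ is the empirical design distribution. Let $d\mu$ be $dx$, $S\,dx$ and $dF_n$, respectively. Then

$$\Delta_n:=|d\mu/dA_n-1|_\infty=O_p(n^{-1/2})=o_p(V^{1/2}).$$

In Example 3, expectations involving $M_n$ are conditional on the design, and "nonrandom" allows dependence on the design. In all cases $M_n(u)$ is a sum of independent centered terms, each linear in $u$ and bounded by $C|u|_\infty/n$. Moreover

$$n\,E M_n(u)^2=\int\Lambda''(\theta_0)u^2\,d\mu,\tag{2.2}$$

except that $(\int ue^{\theta_0})^2$ is subtracted in Example 1. In Example 2 this is the counting process isometry.

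### 2.2. Local inequalities

Fix $0<\beta<1/2$. Divide $\Omega$ into $\lceil1/h\rceil^d$ congruent cubes $Q$, and put

$$[u]_Q=\sup_Q|u|+h^\beta\sup_{x\ne y\in Q}\frac{|u(x)-u(y)|}{|x-y|^\beta}.$$

This norm is submultiplicative. The Sobolev imbedding on a cube [Adams (1975)] gives, after scaling,

$$[u]_Q\le CN\int_Q|u|\,dx+C\Big(N\lambda\int_Q|D^mu|^2\Big)^{1/2}.\tag{2.3}$$

In Example 3 we have whp, uniformly in $Q$ and $g$,

$$\Big|\int_Q g\,d(F_n-F)\Big|\le o(1)\,N^{-1}[g]_Q.\tag{2.4}$$

To see this, split each $Q$ into $k^d$ equal cubes, with $k$ fixed. By Bernstein's inequality and A.3, the ratio of empirical to true mass tends to one uniformly over these cubes. So (2.4) holds with the factor $Ck^{-\beta}+o(1)$, and $k$ is arbitrary.

Applying (2.4) to $1$ and to $|u|$, we find that in all three examples, whp, $A_n(Q)\asymp\mu(Q)\asymp1/N$ and (2.3) also holds with $dA_n$ or $d\mu$ in place of $dx$. We work on this event. Define

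$$\|u\|_*^2=|u|_2^2+\lambda J_0(u),\qquad H(x)=(1+x^2)^{1/2}-1,\qquad \mathcal E(u)=\int H(u)\,dA_n+\lambda J_0(u).$$

**LEMMA 2.1.** (i) *For $u\in\Theta$ we have $N^{-1}\sum_Q[u]_Q^2\le C\|u\|_*^2$ and $\|u\|_*^2\asymp\int u^2d\mu+\lambda J(u)$. In particular, $|u|_\infty^2\le CN\|u\|_*^2$.*

(ii) *If $\mathcal E(u)\le y\le1$, then $\int H(u)\,dx\le Cy$ and $N^{-1}\sum_Q[u]_Q\le Cy^{1/2}$. Also, for $0\le b\le1$,*

$$|u|_\infty\le C(1+Ny)^\kappa,\qquad \|u\|_b^2\le C\lambda^{-b}y(1+Ny)^{\kappa(1-b)}.$$

**PROOF.** Part (i) follows by squaring and summing the versions of (2.3).

The function $H$ is convex, with $H(2x)\le4H(x)$ and $H(x)\le x^2$. Hence (2.3) and Jensen's inequality give $N^{-1}\sum_QH([u]_Q)\le Cy$. Since $|x|\le C\{H(x)^{1/2}+H(x)\}$, the first two assertions of (ii) follow.

Now use the Sobolev inequality on cubes of side $\ell=(\lambda y)^{1/(2m+d)}$, together with $|u|\le1+H(u)$. This gives

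$$|u|_\infty\le C\{1+\ell^{-d}y+\ell^{m-d/2}(y/\lambda)^{1/2}\}=C\{1+2(Ny)^\kappa\}.$$

Furthermore,

$$|u|_2^2\le C(1+|u|_\infty)\int H(u)\,dx.\tag{2.5}$$

This proves the last assertion for $b=0$. It holds for $b=1$ because $N^\kappa\le1/\lambda$, and for the other $b$ by interpolation. $\square$

### 2.3. The linear random term

Let

$$G(u,u')=\int\Lambda''(\theta_0)uu'\,d\mu+\lambda J(u,u'),$$

so that $G(u,u)\asymp\|u\|_*^2$. Define $\xi\in\Theta$ by requiring $G(\xi,u)=M_n(u)$ for all $u\in\Theta$.

**LEMMA 2.2.** (i) *$E\|\xi\|_*^2\le CV$. If $\Phi$ is a nonrandom linear functional with $|\Phi(u)|\le\|u\|_*$, then $E\Phi(\xi)^2\le C/n$.*

(ii) *For all $x$ and all $y>0$, $P(|\xi(x)|>y)\le2\exp\{-cy^2/(V(1+y))\}$.*

(iii) *Let $\rho$ be a nonrandom seminorm with $\rho(u)\le CN^{1/4}\|u\|_*$ and $E\rho(\xi)^2\le CV$. Then $\rho(\xi)^2=E\rho(\xi)^2+o_p(V)$.*

(iv) *$|\xi|_\infty\to0$ in probability.*

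**PROOF.** A $G$-orthonormal basis $\{u_i\}$ satisfies $\sum u_i(x)^2\le CN$, by Lemma 2.1(i). Therefore $EG(\xi,\xi)=\sum EM_n(u_i)^2\le CV$.

Next, $\Phi(\xi)=M_n(u_\Phi)$, where the $G$-representer $u_\Phi$ has $\|u_\Phi\|_*\le C$. This sum has variance at most $C/n$ and terms bounded by $CN^{1/2}/n$. That proves (i), and Bernstein's inequality for $\Phi(u)=cN^{-1/2}u(x)$ proves (ii).

For (iii) we use Corollary 1.1 of Klein and Rio (2005). Let $Z$ be the supremum of a countable family of sums $\sum_i f_i(W_i)$, where the $W_i$ are independent and the terms are centered and bounded by $U$. If each sum has variance at most $\sigma^2$, then $\operatorname{Var}Z\le\sigma^2+2U\,EZ$. Writing $\rho$ as a countable supremum of linear functionals, we obtain

$$\operatorname{Var}\rho(\xi)\le CN^{1/2}/n+CN^{3/4}V^{1/2}/n=o(V),$$

which gives (iii).

Finally, $\|\xi\|_*=O(N^{1/2})$ surely, so $\max_Q[\xi]_Q=O(N)$. Part (iv) now follows from (ii), A.3 and a union bound over a grid of polynomially many points. $\square$

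Part (iii) applies to $\|\cdot\|_*$ and, by (ii) and Lemma 2.1(i), to the norm of $L_4(\mu)$. Hence whp

$$\|\xi\|_*^2\le CV,\qquad\int\xi^4\,d\mu\le CV^2.\tag{2.6}$$

## 3. The upper bound

Write a general $\theta\in\Theta$ as $\theta=\theta^h+\xi+u$, and set

$$e_h=\theta^h-\theta_0,\qquad v=u+e_h,\qquad\zeta=\theta^h+u=\theta_0+v.$$

Define

$$\begin{aligned}\mathcal D(v)&=\Lambda(\theta_0+\xi+v)-\Lambda(\theta_0+\xi)-\Lambda'(\theta_0+\xi)v,\\ R&=\Lambda'(\theta_0+\xi)-\Lambda'(\theta_0)-\Lambda''(\theta_0)\,\xi\,d\mu/dA_n .\end{aligned}$$

By (2.1) and the definition of $\xi$,

$$l_{n\lambda}(\theta)=\int\{\mathcal D(v)+Rv\}\,dA_n+\tfrac12\lambda J(\zeta)+\text{terms free of }u.\tag{3.1}$$

**PROOF OF THEOREM 1.1.** Where $|\xi|\le1$ we have

$$\mathcal D(v)\ge cH(v),\qquad \mathcal D(e_h)\le Ce_h^2,\qquad |R|\le C(\xi^2+\Delta_n|\xi|).$$

Also $xy\le H(x)+y^2$ whenever $|y|\le1$. So there is a constant $\tau>0$ such that $|Rv|\le\frac12\mathcal D(v)+CR^2$ wherever $|\xi|\le\tau$. By Lemma 2.2(iv), whp this holds on all of $\Omega$.

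Compare (3.1) with its value at $u=0$. Every $\theta$ with $l_{n\lambda}(\theta)\le l_{n\lambda}(\theta^h+\xi)$ satisfies

$$\mathcal E(u)+\int\mathcal D(v)\,dA_n\le C\Big\{\int(e_h^2+R^2)\,dA_n+\lambda J(\theta^h)\Big\}.\tag{3.2}$$

By (2.3), this sublevel set is bounded in $\Theta$, so the continuous convex functional $l_{n\lambda}$ has a minimizer. The convexity is strict, since $\mathcal E(u)=0$ forces $u=0$. The minimizer is therefore unique.

By (2.6), whp $\int R^2dA_n\le CV^2$. With A.2, the right side of (3.2) is $O_p(B)$, and Lemma 2.1(ii) bounds $|u|_\infty$ and $\|u\|_b$. Interpolation gives $\|\xi\|_b^2\le C\lambda^{-b}\|\xi\|_*^2$. Applied to the differences $\theta^{h/2^i}-\theta^{h/2^{i+1}}$, it also gives $\|e_h\|_b\le Ch^{s-mb}$. Adding the bounds for $u$, $\xi$ and $e_h$ proves the theorem. $\square$

The proof also shows that $\int H(u)\,dx=O_p(B)$. Thus truncating $\theta_{n\lambda}$ at a fixed level exceeding $|\theta_0|_\infty$ restores the classical $L_2$ bound.

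From now on $u$, $v$ and $\zeta$ refer to the minimizer. Differentiating (3.1) gives the score equation

$$\int\{\Lambda'(\theta_0+\xi+v)-\Lambda'(\theta_0+\xi)+R\}\varphi\,dA_n+\lambda J(\zeta,\varphi)=0,\qquad\varphi\in\Theta.\tag{3.3}$$

## 4. The lower bound

Take $\beta<\min(t,1/2)$. The construction involves a small constant $a\le\tau$ and a large constant $K_0\ge4$, chosen in that order. Until one of them has been fixed, $c$ and $C$ do not depend on it. Sections 4.1–4.4 prove Theorem 1.2(i).

### 4.1. The penalty and the models

Write $\langle\cdot,\cdot\rangle$ for the bilinear form of $J_0$, and $\hat\varphi=\varphi/J_0(\varphi)^{1/2}$. Let

$$\phi_k(x)=\sqrt2\cos(2\pi k\cdot x),\qquad\gamma_k=J_0(\phi_k)=|2\pi k|^{2m}.$$

Let $\Gamma_K$ be the product Fejér kernel, with Fourier coefficients $\prod_l(1-|k_l|/K)_+$. It satisfies $0\le\Gamma_K\le K^d$, $\int\Gamma_K=1$ and $|\Gamma_K|_2^2\asymp K^d$. For $j\ge1$ put

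$$L_j=16^j,\qquad K_j=\big\lceil K_0L_j^{(2m+2t)/(2m+d)}\big\rceil,$$

$$w_j=\sqrt2\cos(2\pi L_jx_1),\qquad\psi_j=\Gamma_{K_j}\sin(4\pi K_jx_1).$$

The exponent in $K_j$ lies in $(1/2,1)$. Hence $K_{j+1}\ge3K_j$, and $K_j\le L_j$ for all $j$ from some $j_0$ on. At each level $j\ge j_0$ form two kinds of pairs.

- The *focusing pair* is $(w_j,\psi_j)$.
- The *cosine pairs* are $(\phi_k,\phi_{k'})$, where $2L_j\le k_1<3L_j$, $0\le k_l<L_j$ for $l\ge2$, and $k'=k+(L_j,0,\dots,0)$. There are $L_j^d$ of these.

All the cosines that occur are distinct, and $\psi_j$ is a combination of sines with $K_j<k_1<3K_j$. So the members of all the pairs are mutually $J_0$-orthogonal. Define

$$J(\theta)=J_0(\theta)+2\eta\sum_{\text{pairs }(\varphi,\varphi')}\langle\theta,\hat\varphi\rangle\langle\theta,\hat\varphi'\rangle.\tag{4.1}$$

Bessel's inequality gives (1.2).

Let $\iota=1$ for the rough model and $\iota=0$ for the flat model, and put

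$$\vartheta=\iota a\sum_{j\ge1}L_j^{-t}w_j.$$

In Example 1 let $\theta_0$ be $\vartheta$ plus the normalizing constant. In Example 3 let $\theta_0=\vartheta-1$, with a uniform design. In Example 2 let $\theta_0=\vartheta+\log a$, with censoring only at time 1, so that $S=1+O(a)$.

Example 2 needs a change of units. Subtract $\log a$ from the parameter and divide the criterion by $a$. Since $J$ vanishes on constants, the result has the form (2.1), with target $\vartheta$ and regularization parameter $\lambda/a$. Formula (2.2) and the bound on the terms of $M_n$ hold with $na$ in place of $n$. We relabel $\lambda/a$ and $na$ as $\lambda$ and $n$. This changes (1.3) only by a constant. It multiplies $V/h^t$ by $a^{(d+t)/(2m)-1}$, which is at least $a$.

In all cases we now have $|\theta_0-x_0|_\infty\le Ca$, where $x_0$ is $0$ or $-1$. Both $\omega:=\Lambda''(x_0)$ and $\Lambda'''(x_0)$ are positive. The constants of Sections 2 and 3 are uniform in $a$ and $K_0$. Moreover, whp,

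$$\Big|\int_Qg\,dA_n-\int_Qg\,dx\Big|\le CaN^{-1}[g]_Q\quad\text{for all }Q\text{ and }g,\tag{4.2}$$

and the same holds for $\mu$.

Obtain $\theta^h$ by deleting from $\theta_0$ the terms with $L_j>1/h$. Summing geometric series gives $[e_h]_Q\le C\iota ah^t$ and $\lambda J(\theta^h)\le C\iota a^2h^{2t}$. In particular A.2 holds with $s=t$. Put

$$\epsilon=\iota ah^t+V,$$

so that $\epsilon\ge ah^t$ in both models. By (3.2) and Lemma 2.1, whp

$$\mathcal E(u)+\int\mathcal D(v)\,dA_n+\lambda J_0(\zeta)\le C\epsilon^2,\qquad N^{-1}\sum_Q[v]_Q\le C\epsilon.\tag{4.3}$$

Let $j$ satisfy $L_j\le1/h<L_{j+1}$, and write $w,\psi,K$ for $w_j,\psi_j,K_j$.

### 4.2. Oscillation of the second order term

**LEMMA 4.1.** *If $a$ is small enough, then $E|\xi|_2^2\ge cV$ for large $n$, and whp $\int Rw\,dA_n\le-cV$.*

**PROOF.** Let $G_0(u,u')=\omega\int uu'\,dx+\lambda J(u,u')$, and define $\xi_0$ as $\xi$ was defined, with $G_0$ in place of $G$. By (4.2) and Lemma 2.1(i),

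$$|(G-G_0)(u,u')|\le Ca\|u\|_*\|u'\|_*.$$

Hence $\|\xi-\xi_0\|_*\le Ca\|\xi\|_*$.

Let $T$ be the operator on $L_2$ defined by $G_0(Tg,u)=\int gu$. Its kernel $T(x,y)$ is the reproducing kernel of $(\Theta,G_0)$. Thus $\xi_0(x)=M_n(T(x,\cdot))$ and $\|T(x,\cdot)\|_*^2\le CN$. For $g=1$ or $g=w$, regarded also as a multiplication operator, (2.2) gives

$$nE\int\xi^2g\,dx=\omega\operatorname{tr}(gT^2)+O(aN)+O(1).\tag{4.4}$$

The last term is the correction $\int g\,(Te^{\theta_0})^2$ in Example 1.

Let $T_1$ be the analogue of $T$ for periodic functions, with the focusing pairs omitted from (4.1). We claim that $T-T_1$ has trace norm $O(\log(2/\lambda))=o(N)$.

On $[0,1]$ the periodic functions have codimension $m$ in $\Theta$. Restricting to them changes $T$ by an operator of rank at most $m$ and norm at most $C$. In the periodic case, the $i$th focusing pair acts within the span of $w_i$ and the sines occurring in $\psi_i$. These spans are mutually orthogonal and invariant under both operators. On the $i$th span the difference has rank at most two and norm at most $C/(1+\lambda K_i^{2m})$. Summing over $i$ proves the claim, so $T_1$ may replace $T$ in (4.4).

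In the real trigonometric basis, $T_1$ is diagonal apart from one block for each cosine pair. That block is the inverse of

$$\begin{pmatrix}p_1&p_3\\p_3&p_2\end{pmatrix},\qquad p_1=\omega+\lambda\gamma_k,\quad p_2=\omega+\lambda\gamma_{k'},\quad p_3=\eta\lambda(\gamma_k\gamma_{k'})^{1/2}.$$

At level $j$ these three numbers and the determinant are all of order one. Hence $\operatorname{tr}T_1^2\ge cN$, which gives the first assertion. The off-diagonal entry of $T_1^2$ in each block of level $j$ is

$$-p_3(p_1+p_2)/(p_1p_2-p_3^2)^2\le-c.$$

Now $\int w\phi_k\phi_{k'}$ equals $2^{-1/2}$ for the cosine pairs of level $j$, and vanishes for those of other levels. Also $\int w\varphi^2=0$ for all but two basis functions $\varphi$. Therefore $\operatorname{tr}(wT_1^2)\le-cN+C$. For small $a$, (4.4) gives $E\int\xi^2w\le-cV$.

Apply Lemma 2.2(iii) to the $L_2$ norms with weights $2+w$ and $2$. It follows that $\int\xi^2w\le-cV$ whp. Finally,

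$$|R-\tfrac12\Lambda'''(\theta_0)\xi^2|\le C(|\xi|^3e^{|\xi|}+\Delta_n|\xi|).$$

So Lemma 2.2(ii), (4.2) and $[w]_Q\le C$ give

$$\int Rw\,dA_n=\tfrac12\Lambda'''(x_0)\int\xi^2w\,dx+O(a)\|\xi\|_*^2+o_p(V).$$

The second assertion follows from (2.6). $\square$

### 4.3. Two score equations

*The equation for $w$.* Since $|\Lambda'''|\le\Lambda''$, Taylor's formula with integral remainder gives

$$|\Lambda'(\theta_0+\xi+v)-\Lambda'(\theta_0+\xi)-\Lambda''(\theta_0+\xi)v|\le\mathcal D(v).$$

Whp $|\xi|_\infty\le a$, and then $|\Lambda''(\theta_0+\xi)-\omega|\le Ca$. Take $\varphi=w$ in (3.3) and use (4.2), (4.3) and Lemma 4.1 to obtain

$$\omega\int vw\,dx+\lambda J(\zeta,w)\ge cV-Ca\epsilon-C\epsilon^2.$$

We also have $\int\theta_0w\ge\iota ah^t$. We can therefore fix $a$ so small that whp

$$\omega\int\zeta w\,dx+\lambda J(\zeta,w)\ge c\epsilon.\tag{4.5}$$

Let $\gamma=J_0(w)\asymp1/\lambda$. On the torus, $\int\zeta w=\gamma^{-1}\langle\zeta,w\rangle$. On $[0,1]$, integration by parts produces boundary terms, which involve only $u$ because $\theta^h$ is periodic. The scaled Sobolev inequality gives $|u^{(i)}|_\infty\le Ch^{-i-1/2}\|u\|_*$ for $i<m$. By Lemma 2.1(ii), the error in the identity is then at most

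$$Ch^{1/2}\|u\|_*\le Ch^{(1-\kappa)/2}\epsilon=o(\epsilon).$$

By (4.1), $J(\zeta,w)=\gamma^{1/2}\{\langle\zeta,\hat w\rangle+\eta\langle\zeta,\hat\psi\rangle\}$. With $q=\eta\lambda\gamma/(\omega+\lambda\gamma)$, inequality (4.5) becomes

$$\langle\zeta,\hat w\rangle+q\langle\zeta,\hat\psi\rangle\ge c\lambda^{-1/2}\epsilon.\tag{4.6}$$

*The equation for a concentrated function.* Let $\Psi=\Gamma_K+\psi$. Then

$$0\le\Psi\le2K^d,\qquad\int\Psi=1,\qquad J_0(\Psi)\asymp J_0(\psi)\asymp K^{2m+d}.$$

Take $\varphi=\Psi$ in (3.3) and discard the nonnegative term $\Lambda'(\theta_{n\lambda})\Psi$. Whp this gives

$$\lambda J(\zeta,\Psi)\le C\int(1+|\xi|)\Psi\,d\mu\le C.\tag{4.7}$$

For the last step, $E|\xi(x)|\le CV^{1/2}$, and in Example 3 the average $\int\Psi\,dF_n$ has mean one and variance at most $2K^d/n\to0$.

Expanding (4.1), we can write

$$J(\zeta,\Psi)/J_0(\psi)^{1/2}=\eta\langle\zeta,\hat w\rangle+\langle\zeta,\chi\rangle,$$

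where $\chi$ is nonrandom and, by Bessel's inequality, $J_0(\chi)\le C$. The function $\chi$ is a combination of $\Psi$ and the partners of those cosines which occur in $\Gamma_K$. Such a partner is either a cosine of degree less than $2K$ or a $\psi_i$ with $i<j$. Hence $\chi$ is a trigonometric polynomial of degree at most $3K$ in each variable.

Since $K^{m+d/2}\ge cK_0^mh^{-m-t}$ and $h^t\le\epsilon/a$, inequality (4.7) yields

$$\eta\langle\zeta,\hat w\rangle+\langle\zeta,\chi\rangle\le CK_0^{-m}\lambda^{-1/2}\epsilon.$$

Subtract this from $\eta$ times (4.6), and fix $K_0$ large enough for all the models. The nonrandom polynomial $\varphi_*=\eta q\hat\psi-\chi$ has degree at most $3K$ and $J_0(\varphi_*)\le C$, and whp

$$\langle\zeta,\varphi_*\rangle\ge c\lambda^{-1/2}\epsilon.\tag{4.8}$$

In view of (4.3), a fixed fraction of the roughness of $\zeta$ lies at frequencies $O(K)$, far below $1/h$.

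### 4.4. Completion of the proof of Theorem 1.2(i)

On the torus put $\Phi(g)=\langle g,\varphi_*\rangle$.

On $[0,1]$ put $\Phi(g)=\int g^{(m)}\varphi_*^{(m)}\varrho$. Here $0\le\varrho\le1$ is smooth, vanishes near the endpoints and equals one at distance more than $\sigma/K$ from them, with $|\varrho^{(i)}|_\infty\le C_\sigma K^i$ for $i\le m$. Since $|\varphi_*^{(m)}|_\infty\le CK^{1/2}$, (4.3) shows that the cutoff changes the left side of (4.8) by at most $C\sigma^{1/2}\lambda^{-1/2}\epsilon$. Fix $\sigma$ small.

On either domain, then, $\Phi(\zeta)\ge c\lambda^{-1/2}\epsilon$ whp. Clearly $|\Phi(g)|\le CJ_0(g)^{1/2}$. Integration by parts gives $|\Phi(g)|\le CK^m|g|_2$, so $\Phi$ extends to $L_2$. By interpolation,

$$|\Phi(g)|\le CK^{m(1-b)}\|g\|_b.\tag{4.9}$$

In particular $|\Phi(w_i)|\le C\min(L_i,K)^m$. Since $Kh\to0$,

$$|\Phi(\theta_0)|+|\Phi(\theta^h)|\le CK^{m-t}=o(\lambda^{-1/2}\epsilon).$$

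Lemma 2.2(i) gives $\Phi(\xi)=O_p((n\lambda)^{-1/2})$. This too is negligible, because $n^{-1/2}=V^{1/2}h^{d/2}=o(h^t)$. Hence whp both $\Phi(u)$ and $\Phi(\theta_{n\lambda}-\theta_0)$ exceed $c\lambda^{-1/2}\epsilon$. As $\lambda K^{2m}\asymp(Nh^{2t})^{-\kappa}$, (4.9) gives

$$\|\theta_{n\lambda}-\theta_0\|_b^2\ge c\lambda^{-b}\epsilon^2(Nh^{2t})^{\kappa(1-b)},\qquad|u|_2^2\ge c\epsilon^2(Nh^{2t})^\kappa.\tag{4.10}$$

Since $Nh^{2t}\to\infty$, the second inequality, (2.5) and (4.3) give the lower bound for the sup norm.

It remains to insert the term $V$. Let $\rho(g)$ be the $L_2$ distance from $g$ to the piecewise polynomials of degree less than $m$ on a partition into $\lceil\sigma'/h\rceil^d$ congruent cubes. By Lemmas 4.1 and 2.2(i),

$$E\rho(\xi)^2\ge cV-C\lceil\sigma'/h\rceil^d/n.$$

Fix $\sigma'$ small. Lemma 2.2(iii) then gives $\rho(\xi)\ge cV^{1/2}$ whp.

We have $\rho(g)\le|g|_2$ and, by Poincaré's inequality, $\rho(g)\le C(\lambda J_0(g))^{1/2}$. Therefore $\rho(g)\le C\lambda^{b/2}\|g\|_b$, and $\rho(v)\le\rho(u)+|e_h|_2\le C\epsilon$. Consequently, whp,

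$$C\lambda^{b/2}\|\theta_{n\lambda}-\theta_0\|_b\ge\rho(\xi+v)\ge cV^{1/2}-C\epsilon.$$

Together with (4.10) and $\epsilon^2\asymp h^{2t}+V^2$, this proves (1.3). $\square$

### 4.5. Arbitrary regularization parameters

**PROOF OF THEOREM 1.2(ii).** Put $r=|\theta_{n\lambda}-\theta_0|_2$. We may restrict attention to the event $r\le1$. By passing to subsequences, it is enough to treat three cases.

*Case 1: $\lambda\to0$ and $V\to0$.* In Example 1, Lemma 2.1 and Lemma 2.2(i)–(iii) remain valid. The condition $V\log n\to0$ served only to make the set $\mathcal Z=\{x:|\xi(x)|>a\}$ empty, in the derivations of (3.2) and (4.5). On $\mathcal Z$, each of

$$H(v),\quad|Rv|,\quad\mathcal D(e_h),\quad|Re_h|,\quad|\Lambda''(\theta_0+\xi)-\omega|\,|v|$$

is at most $Ce^{|\xi|}(1+|v|)$. Whp $|v|_2\le r+|\xi|_2\le2$, and Lemma 2.2(ii) gives $E\int_{\mathcal Z}e^{2|\xi|}\le Ce^{-c/V}$. By the Cauchy–Schwarz inequality, $\mathcal Z$ contributes only $o_p(V^2)$ to those derivations. So (4.3), (4.5) and the rest of the proof of (1.3) hold, and (1.4) follows.

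In the other two cases we show that $1/r=O_p(1)$. Let $P_n$ be the empirical distribution. For $g\in\Theta$ and $z=\theta_{n\lambda}-g$, the score equation and $(e^{\theta_{n\lambda}}-e^g)z\ge0$ give

$$\lambda J(\theta_{n\lambda},z)\le\int|z|\,dP_n+\int e^g|z|.\tag{4.11}$$

*Case 2: $\lambda\ge c$.* Taking $g=0$ gives

$$J_0(\theta_{n\lambda})\le C|\theta_{n\lambda}|_\infty\le C\{1+J_0(\theta_{n\lambda})^{1/2}\}.$$

So $\theta_{n\lambda}$ lies in a fixed closed ball of $\Theta$. This ball is compact in $L_2$ and does not contain $\theta_0$, whose Fourier coefficients decay too slowly. Hence $r\ge c$.

*Case 3: $V\ge c$.* Put $\ell=n^{-1/d}$, $\alpha=\lambda\ell^{-2m}$ and $y=\ell^mJ_0(\theta_{n\lambda})^{1/2}$, so that $\alpha\le C$. Divide $\Omega$ into $\lceil2/\ell\rceil^d$ congruent cubes $Q'$. At least half of them contain no observation.

Placing a smooth bump in each empty cube gives a function $0\le\varphi\le1$ which vanishes at the data, with $\int\varphi\ge c$ and $J_0(\varphi)\le C\ell^{-2m}$. Convexity of the exponential and the score equation give

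$$c-Cr\le\int e^{\theta_{n\lambda}}\varphi=-\lambda J(\theta_{n\lambda},\varphi)\le C\alpha y.$$

So either $r\ge c$, or both $\alpha y\ge c$ and $y\ge c$.

In the latter event take $g=\theta^\ell$ in (4.11). Since $\ell^mJ_0(g)^{1/2}\to0$, the left side is at least $c\alpha y^2\ge cy$. Let $\Xi^2=n\sum P_n(Q')^2$, which has bounded mean. The imbedding of $W_2^m$ into the continuous functions on a cube is compact. Hence, for every $\sigma>0$,

$$\int|z|\,dP_n\le\Xi\Big(n^{-1}\sum_{Q'}\sup_{Q'}z^2\Big)^{1/2}\le\Xi\,(\sigma y+C_\sigma|z|_2).$$

Given $\Xi_0$, choose $\sigma$ to be a small multiple of $1/\Xi_0$. On the event $\Xi\le\Xi_0$, (4.11) then bounds $|z|_2$ below by a positive constant. Since $|z|_2\le r+o(1)$ and $\Xi_0$ is arbitrary, $1/r=O_p(1)$. $\square$

**PROOF OF COROLLARY 1.1.** In (i), $NB$ is bounded if $\nu\le2/3$. If $\nu>2/3$, use the flat model with $t=d(1-\nu)/\nu$, so that $V=h^t$. Theorems 1.1 and 1.2 give the worst-case orders $(NV^2)^\kappa$ for the sup norm and $V+V^2(NV^2)^\kappa$ for the integrated squared error. The table follows by comparing exponents.

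In (ii), take $t=s$. The numerator in (1.4) is then the minimum of $1$ and

$$V+h^{2s_*}+V^2h^{2s_*-2s}.$$

The condition $s\le md/(4m+d)$ means $s_*\le0$, and then this sum is at least one. If $s_*>0$, its smallest order is attained at $h=n^{-1/(d+\max(s,2s_*))}$. For this $h$ we have $V\le h^s$, and Theorem 1.1 gives the matching upper bound. $\square$

## 5. Translation invariant penalties

**PROOF OF THEOREM 1.3.** For each $j$ the Rudin–Shapiro construction gives a polynomial with $2^j$ consecutive coefficients $\pm1$ and modulus at most $2^{(j+1)/2}$ on the unit circle [Rudin (1959)]. Let $I_j=[2^j,2^{j+1})^d\cap\mathbb Z^d$. Taking products, we obtain signs $\varepsilon_k$ with

$$\Big|\sum_{k\in I_j}\varepsilon_k\phi_k\Big|_\infty\le C2^{jd/2}.$$

Put $\varepsilon_{-k}=\varepsilon_k$, and $\varepsilon_k=0$ at all remaining frequencies. With $\tilde\theta(k)$ denoting the Fourier coefficients of $\theta$, define

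$$J(\theta)=\sum_{k\in\mathbb Z^d}(1+\eta\varepsilon_k)\gamma_k|\tilde\theta(k)|^2,\qquad\theta_0=\text{const}+\sum_{j\ge0}2^{-j(s+d/2)}\sum_{k\in I_j}\varepsilon_k\phi_k.$$

The constant is the normalizing one in Example 1. Clearly (1.2) holds, and the partial sums of the series verify A.2.

Let $K\ge4$ be a power of two. The functional $J(\cdot,\Gamma_K)$ extends to $L_2$ with norm at most $CK^{2m+d/2}$. The part of $J(\theta_0,\Gamma_K)$ not involving $\eta$ is $\int\theta_0(-\Delta)^m\Gamma_K$. It is $O(K^{2m})$, by Bernstein's $L_1$ inequality for trigonometric polynomials. In the other part the signs are squared, so every term is nonnegative. Keeping only the block with $2^{j+1}=K/2$, we get

$$J(\theta_0,\Gamma_K)\ge cK^{2m+d/2-s}-CK^{2m}.$$

Since $\Gamma_K\ge0$ and $\Lambda'\ge0$, the score equation gives, for every $\lambda$,

$$\lambda J(\theta_{n\lambda},\Gamma_K)\le n^{-1}\sum_i\delta_i\Gamma_K(X_i),$$

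where $\delta_i=1$ in Examples 1 and 3. The right side has bounded mean and variance at most $CK^d/n$. By Chebyshev's inequality and a geometric sum, whp it is at most $C$ for all powers of two with $K^d\le n/\log n$. For all such $K$ and all $\lambda$, therefore,

$$CK^{2m+d/2}|\theta_{n\lambda}-\theta_0|_2\ge cK^{2m+d/2-s}-CK^{2m}-C/\lambda.$$

Choose $K$ to be the smallest power of two with $K^{2m+d/2-s}\ge C_1/\lambda$. Because $s<d/2$, we have $K^d\le n/\log n$ for large $n$, uniformly in $\lambda\ge n^{-2m/d}$. If the constant $C_1$ is large, the first term on the right dominates. Hence

$$|\theta_{n\lambda}-\theta_0|_2^2\ge cK^{-2s}\ge c\lambda^{4s/(4m+d-2s)},$$

which is the stated bound. $\square$

## REFERENCES

ADAMS, R. (1975). *Sobolev Spaces*. Academic, New York.

COX, D. D. and O'SULLIVAN, F. (1990). Asymptotic analysis of penalized likelihood and related estimators. *Ann. Statist.* **18** 1676–1695.

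FISCHER, S. and STEINWART, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. *J. Mach. Learn. Res.* **21**, paper 205.

GU, C. and QIU, C. (1993). Smoothing spline density estimation: Theory. *Ann. Statist.* **21** 217–234.

HOU, Y. and LI, Y. (2026). Kernel ridge regression over Hölder classes: Function and derivative losses. arXiv:2607.26065.

HUANG, J. Z. and SU, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: Rates of convergence. *Ann. Statist.* **49** 3383–3407.

HUBER, P. J. (1973). Robust regression: Asymptotics, conjectures and Monte Carlo. *Ann. Statist.* **1** 799–821.

KALOGRIDIS, I. (2026). Generalized nonparametric regression in reproducing kernel Hilbert spaces: Consistency and rates of convergence. arXiv:2606.22993.

KLEIN, T. and RIO, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33** 1060–1077.

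MARTEAU-FEREY, U., OSTROVSKII, D., BACH, F. and RUDI, A. (2019). Beyond least-squares: Fast rates for regularized empirical risk minimization through self-concordance. *Proc. Mach. Learn. Res.* **99**.

PORTNOY, S. (1985). Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large. II. Normal approximation. *Ann. Statist.* **13** 1403–1417.

RUDIN, W. (1959). Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* **10** 855–859.

SHANG, Z. and CHENG, G. (2013). Local and global asymptotic inference in smoothing spline models. *Ann. Statist.* **41** 2608–2638.

SILVERMAN, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* **10** 795–810.
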